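# Two memoryless step sizes that accelerate the gradient method on convex quadratics

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A step size for a strictly convex quadratic with Hessian $A$ is *memoryless* if it is a fixed function of $v^\top v$, $v^\top Av$ and $v^\top A^2v$, where $v$ is the current gradient, the previous gradient or the last displacement. We determine the best worst-case convergence factor of continuous step sizes of this kind, in exact arithmetic and with known spectral bounds of ratio $\kappa$. Under scale invariance, even if it holds only as $v\to0$, the best factor is $(\kappa-1)/(\kappa+1)$. Without it, the infimum is the conjugate gradient factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. We approach this value by a formula that is periodic in $\log\|v\|$, with a dimension-free but non-explicit constant in the error bound. A second formula reaches relative accuracy $\varepsilon$ in $O(\kappa^{2/3}\log(1/\varepsilon))$ iterations, up to powers of $\log\kappa$, from every starting point and in every dimension. It is continuous when $v$ is a gradient and is rounded to a grid when $v$ is the displacement.

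**KEYWORDS**

Gradient methods, convex quadratic optimization, two-point step sizes, scale invariance, worst-case complexity.

## 1. Introduction.

We study the problem

$$\min_{x\in\mathbb R^n} f(x)=\tfrac12x^\top Ax-x^\top b,\tag{1}$$

where $A$ is symmetric with spectrum in $[\mu,L]$ and $0<\mu<L$. The gradient method is

$$x_{k+1}=x_k-\frac1{\alpha_k}g_k,\qquad g_k=Ax_k-b.\tag{2}$$

We call $\alpha_k$ the step size, although the step length is its reciprocal. We write

$$\kappa=\frac L\mu,\qquad \rho_{SD}=\frac{\kappa-1}{\kappa+1},\qquad \rho_*=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

Steepest descent has worst-case factor $\rho_{SD}$, which is attained on a zigzag orbit [1]. The two-point step sizes of Barzilai and Borwein (BB) [2] are much faster in practice. Raydan [3] proved their convergence, and Dai and Liao [4] proved that it is R-linear. Many variants followed, among them convex combinations of the two BB steps [5]. However, Li and Sun [6] exhibited a BB orbit with factor $\rho_{SD}$. Yang and Yuan [7] recently proved that $\rho_{SD}$ is the exact worst-case factor of both BB steps and of their versions with fixed spectral weights.

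The factor $\rho_*$ is known to be attainable by step sizes alone if the method has another resource. Young [8] uses a Chebyshev schedule, and hence an iteration counter. Pronzato and Zhigljavsky [9] use an external sequence with the arcsine distribution, together with stored spectral estimates. Kalousek [10] and Altschuler and Parrilo [11] use random steps. We know of no earlier deterministic memoryless formula with a proved worst-case complexity of order $o(\kappa)$.

Oviedo, Dalmau and Herrera [12] added a rank-one regularization term to the BB least squares models, and noted that other rank-one matrices give other methods. Their step sizes ODH1 and ODH2 have an unusual feature: they depend on the *length* of the last displacement, measured against a parameter $\theta$. This leads us to ask how fast any formula of this type can be, and whether the dependence on scale helps.

We show that it is exactly what separates $\rho_{SD}$ from $\rho_*$. Throughout, $\mu$ and $L$ are known and arithmetic is exact.

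- A continuous formula that is scale invariant near the solution cannot have a worst-case factor below $\rho_{SD}$. This includes ODH1 and ODH2 (Theorem 3.1).
- For each $\delta>0$, there is a continuous two-point formula, given by the model of [12] with a rescaled rank-one matrix, such that $\|g_k\|\le C(\rho_*+\delta)^k\|g_0\|$ for every problem (1) and every starting point. The constant $C$ depends only on $\kappa$ and $\delta$, but it is not explicit (Theorem 5.3).
- A second formula has complexity $O(\kappa^{2/3}\log(1/\varepsilon))$ up to powers of $\log\kappa$. With another value of its parameter, the complexity is $O(\kappa\log\kappa+\sqrt\kappa\log^4\kappa\,\log(1/\varepsilon))$. Its two-point version is rounded, and so is not continuous (Theorem 5.8).

The idea is to let the logarithm of the gradient norm replace the iteration counter. The difficulty is that this clock is driven by the iteration itself. Long steps excite the large eigenvalues, which can stop the clock or turn it back, and the formula has no memory with which to detect this. A related phenomenon is known in control, where a homogeneous system may be stabilizable but not by homogeneous feedback [13].

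Section 2 defines the class of step sizes, and Section 3 treats the scale-invariant ones. The two new step sizes are derived in Section 4 and analyzed in Section 5. Section 6 contains the conclusions.

## 2. Memoryless Step Sizes.

Let $s_{k-1}=x_k-x_{k-1}$ and $y_{k-1}=g_k-g_{k-1}=As_{k-1}$. A *formula* is a positive function $\Phi$ of the triple $(v^\top v,v^\top Av,v^\top A^2v)$, $v\neq0$. We abbreviate its value to $\Phi(v)$. It may depend on $\mu$, $L$ and fixed parameters. It can be used in (2) in three forms:

$$\text{(C)}\ \ \alpha_k=\Phi(g_k),\qquad \text{(R)}\ \ \alpha_k=\Phi(g_{k-1}),\qquad \text{(S)}\ \ \alpha_k=\Phi(s_{k-1}).$$

The delay is $d=0$ in the current form (C), and $d=1$ in the retarded form (R) and the secant form (S). When $d=1$, the first step size $\alpha_0\in[\mu,2L]$ is part of the starting data. The method stops if $g_k=0$.

Put $m(v)=v^\top Av/v^\top v$. The formula $\Phi=m$ gives steepest descent in form (C), and BB1 in forms (R) and (S). The quotient $v^\top A^2v/v^\top Av$ gives the minimal gradient method and BB2. The first model of [12] is

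$$\min_{\alpha>0}\ \frac\theta n\|nD_{k-1}-\alpha I\|_F^2+\|\alpha s_{k-1}-y_{k-1}\|^2,\quad\text{solved by}\quad \alpha=\frac{\theta\,Tr[D_{k-1}]+s_{k-1}^\top y_{k-1}}{\theta+s_{k-1}^\top s_{k-1}}.\tag{3}$$

Dropping the indices, ODH1 is the choice $D=yy^\top/s^\top y$. The companion step size ODH2 is $(\theta+y^\top y)/(\theta\, s^\top s/s^\top y+s^\top y)$. Both are formulas in form (S).

Let $E_N(\Phi)$ be the supremum of $\|g_N\|/\|g_0\|$ over all dimensions, all problems (1) and all starting data. The *worst-case factor* is

$$\rho(\Phi)=\limsup_{N\to\infty}E_N(\Phi)^{1/N}.$$

For every $N$ there are $A$ and $g_0$ such that $\|\Pi(A)g_0\|\ge\rho_*^N\|g_0\|$ for all polynomials $\Pi$ of degree at most $N$ with $\Pi(0)=1$. This is the sharpness of the Chebyshev bound [14, Section 3.1]. Hence

$$\rho(\Phi)\ge\rho_*\quad\text{for every formula }\Phi.\tag{4}$$

From now on we replace $f$ by $f/L$, so that $L=1$ and $\mu=1/\kappa$.

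## 3. The Limit of Scale-Invariant Step Sizes.

We call $\Phi$ *asymptotically scale invariant* if, as $z\downarrow0$, $\Phi(zv)$ converges to a positive continuous formula $\Phi_0(v)$, locally uniformly in the triple. Every continuous scale-invariant formula has this property. So do ODH1 and ODH2, whose limits are BB2 and BB1. The next result extends the zigzag examples of [1, 6, 7] to the whole class.

**Theorem 3.1.** *If $\Phi$ is asymptotically scale invariant, then $E_N(\Phi)\ge\rho_{SD}^N$ for every $N$, in each of the three forms.*

**Proof.** Take $A=\mathrm{diag}(\mu,1)$, $v(\varphi)=(\cos\varphi,\sin\varphi)^\top$ for $0\le\varphi\le\pi/2$, and $\alpha_0=\bar\alpha:=(1+\mu)/2$ when $d=1$. We first run the method with $\Phi_0$, which is scale invariant.

If $\Phi_0(v(\varphi))=\bar\alpha$ for some $\varphi$, let $g_0=v(\varphi)$. A step with $\bar\alpha$ multiplies the two coordinates by $\rho_{SD}$ and $-\rho_{SD}$, so it only rescales the triple. Thus all step sizes equal $\bar\alpha$.

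Otherwise, by continuity, either $\Phi_0(v(\varphi))>\bar\alpha$ for all $\varphi$, or $\Phi_0(v(\varphi))<\bar\alpha$ for all $\varphi$. Let $g_0=v(0)$ in the first case and $g_0=v(\pi/2)$ in the second. In all cases $\|g_{k+1}\|\ge\rho_{SD}\|g_k\|$.

Now run $\Phi$ from the gradient $zg_0$. By induction on $k\le N$, its gradients divided by $z$ converge to those of the run above as $z\downarrow0$. □

Such formulas therefore need at least $\frac{\kappa-1}2\log(1/\varepsilon)$ iterations in the worst case. The constant formula $\Phi=\bar\alpha$ attains the bound of the theorem.

## 4. Derivation of Two New Step Sizes.

By Theorem 3.1, a faster continuous formula must keep depending on the scale as $v\to0$. We make it periodic in

$$u(v)=\log(\theta/\|v\|^2),$$

where $\theta>0$ is arbitrary. In each period the step lengths rise slowly from short to long and then return quickly. The short steps around the end of a period remove the components that disturb the clock.

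### 4.1. A Step Size with Nearly Optimal Factor.

The parameters are $\sigma,\xi\in(0,1/2)$ and a period $\ell>0$. Put $\psi_*=\pi/2-\sigma$. For $m\in[\mu,1]$ and $\psi\in[0,\psi_*]$, define

$$a(m,\psi)=m+(1+\sigma-m)\cos^2\psi,\qquad r(m,\alpha)=-\log\Big(1-\frac m\alpha\Big).$$

Equally spaced values of $\psi$ give nearly the arcsine distribution used in [9]. On an eigenvector with eigenvalue $m$, a step with $\alpha$ advances the clock by $2r(m,\alpha)$. To compensate for this variable speed, define $I(m)$, and $\psi(m,x)$ for $x\in[0,1]$, by

$$I(m)=\int_0^{\psi_*}r(m,a(m,\varphi))\,d\varphi,\qquad \int_0^{\psi(m,x)}r(m,a(m,\varphi))\,d\varphi=x\,I(m).\tag{5}$$

The function $Z(m,x)=a(m,\psi(m,x))$ is continuous, and $Z(m,0)=1+\sigma$. Let $w$ be the $1$-periodic function that rises linearly from $0$ to $1$ on $[0,1-\xi]$ and falls linearly to $0$ on $[1-\xi,1]$. The first formula is

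$$\Phi_1(v)=Z\big(m(v),\,w(u(v)/\ell)\big).\tag{6}$$

### 4.2. A Step Size with Explicit Complexity.

Let $\kappa\ge2$ and choose a parameter $P\in[1,\kappa]$. With a sufficiently large absolute constant $K$, put

$$D=K\log\kappa,\qquad p=2+\frac1D,\qquad \zeta=D^{-3},\qquad \ell=\frac{\zeta P}{\kappa},\qquad \gamma=\frac{\ell}{D^5}.$$

Let $h$ be the $\ell$-periodic function with

$$h(x)=\min\{\gamma(x/\ell)^p,\ \zeta(\ell-x)\},\qquad 0\le x\le\ell.$$

It is $\zeta$-Lipschitz, it vanishes on $\ell\mathbb Z$, and $0\le h\le\gamma\le\zeta$. The second formula is

$$\frac1{\Phi_2(v)}=\max\Big\{\frac12,\ \frac{h(u(v))}{m(v)}\Big\}.\tag{7}$$

This is the Cauchy or BB1 step length, multiplied by a periodic factor and bounded below.

In form (S) we round $\Phi_2$ up to the nearest number $e^{i\ell/2}$ with $i\in\mathbb Z$. Then $u(s_{k-1})-u(g_{k-1})\in\ell\mathbb Z$ for $k\ge2$, so $h$ takes the same value at both points.

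**Algorithm 1** Gradient method with a log-periodic step size

**Require:** $A$, $b$, $x_0$, a formula (6) or (7), a form (C), (R) or (S), and $\alpha_0$ if $d=1$.

1. Set $g_0=Ax_0-b$ and $k=0$.
2. **while** $\|g_k\|>\varepsilon\|g_0\|$ **do**
3. If $k\ge d$, compute $\alpha_k$ from the chosen formula and form.
4. Set $x_{k+1}=x_k-g_k/\alpha_k$, $g_{k+1}=g_k-Ag_k/\alpha_k$ and $k=k+1$.
5. **end while**

Each iteration needs one product with $A$.

**Proposition 4.1.** *Put $\chi=\frac12\sigma\sin^2\sigma$. Then*

$$m(v)+2\chi\le\Phi_1(v)\le1+\sigma,\qquad m(v)+\mu\le\Phi_2(v)\le2.$$

*In form (S), both step sizes solve model (3) with $D_{k-1}$ a positive multiple of $y_{k-1}y_{k-1}^\top/s_{k-1}^\top y_{k-1}$.*

**Proof.** The bounds follow from $\cos\psi\ge\sin\sigma$ and $h\le1/2$. Any $\alpha\ge s^\top y/s^\top s$ is obtained in (3) from the positive multiple $s^\top y\,[(\theta+s^\top s)\alpha-s^\top y]/(\theta\,y^\top y)$. □

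## 5. Convergence Analysis.

Let $\nu_k$ be the measure that gives each eigenvalue $\lambda$ the squared norm of the projection of $g_k$ onto its eigenspace. Then $\nu_{k+1}=(1-\lambda/\alpha_k)^2\nu_k$. We write

$$M_k=\|g_k\|^2,\qquad m_k=m(g_k),\qquad u_k=u(g_k).$$

Since $\alpha_k\ge\mu$, one step multiplies $\|g_k\|$ by at most $\kappa$. The first lemma is a dimension-free form of Raydan's induction [3], with bands of eigenvalues in place of single eigenvalues.

**Lemma 5.1.** *Let $0<\chi\le1/2$ and $\Lambda\in[\mu,1]$. Suppose that $\alpha_k\ge\Lambda+\chi$ for $s\le k<e$, and that $\alpha_k\ge m_{k-d}+\chi$ for $s+d\le k<e$. Let $W_s,\dots,W_e>0$ satisfy*

$$\nu_k([\mu,\Lambda])\le W_k,\qquad W_{k+1}\ge(1-\Lambda/\alpha_k)^2W_k,\qquad M_s\le\Gamma_0W_s,$$

*where $\Gamma_0\ge1$. Then $M_k\le\Gamma_0\exp(C\log^2(1/\chi))\,W_k$ for $s\le k\le e$, with $C$ absolute.*

**Proof.** Put $\hat\nu_k=\nu_k/W_k$. On $(\Lambda,1]$ we have

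$$\hat\nu_{k+1}\le\Big(\frac{\alpha_k-\lambda}{\alpha_k-\Lambda}\Big)^2\hat\nu_k.\tag{8}$$

The factor is at most $\chi^{-2}$, and it is at most $1$ if $\lambda\le2\alpha_k-\Lambda$.

Let $z_i=\Lambda+2^i\chi$, and let $S_i$ be the larger of $\Gamma_0$ and $\max_k\hat\nu_k([\mu,z_i])$. Then $S_0\le2\Gamma_0$. Suppose that $z_i<1$. The band $J=(z_i,z_{i+1}]$ does not grow under $\hat\nu$ in a step with $\alpha_j\ge z_i$.

Fix $k$, and let $j\in[s,k)$ be the last index with $\alpha_j<z_i$. If there is none, or if $j<s+d$, then $\hat\nu_k(J)\le\chi^{-2}\Gamma_0$. Otherwise $m_{j-d}<z_i-\chi$, and Markov's inequality gives $\nu_{j-d}([\mu,z_i])\ge\chi M_{j-d}$. Hence $\hat\nu_{j-d}(J)\le S_i/\chi$. At most two steps of growth follow, so $\hat\nu_k(J)\le\chi^{-5}S_i$.

Thus $S_{i+1}\le2\chi^{-5}S_i$. Finally, $z_i\ge1$ as soon as $i\ge\log_2(1/\chi)$. □

### 5.1. The First Step Size.

We use the classical integrals

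$$\frac2\pi\int_0^{\pi/2}\log|\cos^2\varphi-z|\,d\varphi=\begin{cases}-2\log2,&0\le z\le1,\\[2pt] 2\log\dfrac{\sqrt{-z}+\sqrt{1-z}}2,&z<0.\end{cases}\tag{9}$$

Since $r(m,a(m,\varphi))=\log\big(1+m/((1+\sigma-m)\cos^2\varphi)\big)$, the function $I$ is increasing. By (9) and monotone convergence,

$$I(\mu)/\psi_*\to\log(1/\rho_*)\quad\text{as }\sigma\downarrow0.\tag{10}$$

For a given $\sigma$, let $\chi$ be as in Proposition 4.1. Choose $\bar x\in(0,1/3)$ such that $Z(m,x)\ge1$ for all $m$ and all $x\le3\bar x$.

**Lemma 5.2.** *There are $H,c_1>0$ such that the functions*

$$F_{\Lambda,\lambda}(\alpha)=\max\Big\{\log\frac{|\alpha-\lambda|}{\alpha-\Lambda},\ -H\Big\}$$

*satisfy*

$$\int_0^{\psi(\Lambda,x)}F_{\Lambda,\lambda}(a(\Lambda,\varphi))\,d\varphi\le-c_1$$

*whenever $\Lambda\ge\mu$, $\Lambda+2\chi\le\lambda\le1$ and $\bar x\le x\le1$.*

**Proof.** Without truncation, the integrand is $\log|1-z/\cos^2\varphi|$ with $z=(\lambda-\Lambda)/(1+\sigma-\Lambda)\in(0,1)$. By (9), its integral over $[0,\pi/2]$ is zero. It is negative while $\cos^2\varphi>z/2$ and positive afterwards. Hence its integral over $[0,\psi]$ is negative for $0<\psi<\pi/2$.

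The truncated integrals are continuous in $(\Lambda,\lambda,x)$ and decrease to this negative limit as $H\to\infty$. By compactness, one value of $H$ makes them uniformly negative. □

**Theorem 5.3.** *Let $\kappa>1$ and $\delta>0$. There are $\sigma,\xi,\ell$ and $C$, depending only on $\kappa$ and $\delta$, such that Algorithm 1 with $\Phi_1$ satisfies*

$$\|g_k\|\le C(\rho_*+\delta)^k\|g_0\|,\qquad k\ge0.$$

*This holds in each of the three forms, for every $\theta>0$, every problem (1) and all starting data.*

**Proof.** We may assume that $\rho_*+\delta<1$. By (10), choose $\sigma$ with $\exp(-I(\mu)/\psi_*)<\rho_*+\delta$. Then choose $\xi$ with

$$\xi\pi\log(1/\chi)\le(1-\xi)c_1.\tag{11}$$

We shall take $\eta>0$ small and then $\ell$ large, depending on $\eta$. The constants $c$, $C$ and those in $O(\cdot)$ do not depend on $\eta$ or $\ell$. The terms $o(\cdot)$ refer to $\eta\to0$ and $\ell\to\infty$, uniformly over all runs.

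Fix a run up to an index at which the gradient is nonzero, and put $U_k=u_k/\ell$. In all three forms, the argument of $w$ in $\alpha_k$ is $U_{k-d}+O(1/\ell)$.

*Step 1: epochs.* Let $\eta=(1-\mu)/J\le\chi/2$ with $J$ an integer. Let $q_k$ be the smallest point $\Lambda$ of $\{\mu,\mu+\eta,\dots,1\}$ with $\nu_k([\mu,\Lambda])\ge\eta M_k$. Unless the run has at most $J+1$ steps, there is $s_0\in[1,J+1]$ with $q_{s_0}\le q_{s_0-1}$. An *epoch* is a maximal interval $[s,e]$ on which $\min_{s_0\le j\le k}q_j$ has a constant value $\Lambda$. There are at most $J+1$ epochs.

Fix an epoch and put $W_k=\nu_k([\mu,\Lambda])$. Then $W_s\ge\eta M_s$, and

$$\nu_k([\mu,\Lambda-\eta])<\eta M_k,\qquad s-1\le k\le e.\tag{12}$$

It follows that $m_k\ge\Lambda-2\eta$ for these $k$, and so $\alpha_k\ge\Lambda+\chi$ on the epoch. Therefore

$$(1-\Lambda/\alpha_k)^2W_k\le W_{k+1}\le(1-\mu/2)^2W_k,\qquad c\le\log(W_k/W_{k+1})\le C.$$

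Lemma 5.1 gives $W_k\le M_k\le\Gamma W_k$ on the epoch, where $\Gamma$ depends on $\eta$ but not on $\ell$.

Call an index $k$ *clean* if $\nu_k((\Lambda+\eta,1])\le\eta W_k$. By (12), a clean $\nu_k$ has all but a fraction $2\eta$ of its mass in $[\Lambda-\eta,\Lambda+\eta]$. Hence, for clean $k$,

$$m_k=\Lambda+O(\eta),\qquad U_{k+1}-U_k=\frac2\ell\big(r(\Lambda,\alpha_k)+O(\eta)\big).\tag{13}$$

*Step 2: the clock becomes reliable.* Let $i=\lceil U_s\rceil+1$, and let $k_*$ be the first index after $s$ with $U_{k_*}\ge i$. The number $u_k$ stays within $\log\Gamma$ of $\log(\theta/W_k)$, whose increments lie in $[c,C]$. So, for large $\ell$, either the epoch has at most $C\ell$ steps, or it contains $k_*$ and $k_*-s\le C\ell$.

In the second case, the last $c\ell$ steps before $k_*$ have the argument of $w$ within $\xi\bar x$ of $i$. These steps have $\alpha_k\ge1$, so the factor in (8) is at most $(1-\eta/2)^2$ for $\lambda>\Lambda+\eta$. If $\ell$ is large compared with $\eta^{-1}\log(\Gamma/\eta)$, we obtain

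$$k_*-1\text{ and }k_*\text{ are clean},\qquad U_{k_*-1}<i\le U_{k_*}.\tag{14}$$

*Step 3: the clock stays reliable.* Assume (14) for some integer $i$. Suppose that $k\le e$, that $k_*,\dots,k-1$ are clean, and that $U_{k-1}<i+1$. We show that $k$ is clean.

Write $z(t)=Z(\Lambda,w(t))$. By (13) and uniform continuity, $\alpha_j=z(U_j)+o(1)$ for $k_*\le j<k$. Comparing a Riemann sum with its integral, (13) then gives

$$\sum_{j=k_*}^{k-1}F(\alpha_j)=\frac\ell2\int_0^{U_k-i}\frac{F(z(t))}{r(\Lambda,z(t))}\,dt+o(\ell).\tag{15}$$

This is uniform over functions $F$ on $[\Lambda+\chi,2]$ with a common bound and a common Lipschitz constant. By (5), the measure $dt/r$ becomes $(1-\xi)\,d\psi/I(\Lambda)$ on the rising part of $w$, and $\xi\,d\psi/I(\Lambda)$ on the falling part.

It suffices to show that, for each $\lambda\in(\Lambda+\eta,1]$, the product of the factors (8) over $k_*\le j<k$ is at most $1$.

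- If $\lambda\le\Lambda+2\chi$, every factor is at most $1$.
- If $U_{k-1}\le i+\bar x$, all these steps have $\alpha_j\ge1$, and again every factor is at most $1$.
- Otherwise apply (15) to $F_{\Lambda,\lambda}\le\log(1/\chi)$. Lemma 5.2 and (11) bound the sum by

$$\frac{\ell}{2I(\Lambda)}\Big(-(1-\xi)c_1+\frac{\xi\pi}2\log\frac1\chi\Big)+o(\ell)<0.$$

Thus $k$ is clean. By induction, (14) holds again at level $i+1$, unless the epoch ends first. We call the steps between these two levels a *sweep*.

*Step 4: counting.* By (15) with $F=1$, a sweep has $\ell\psi_*/(2I(\Lambda))+o(\ell)$ steps, and an incomplete sweep has at most $C\ell$ steps. A sweep multiplies $\|g_k\|$ by $\exp(-\ell/2+O(1))$. Since $I(\Lambda)\ge I(\mu)$, its mean factor per step is below $\rho_*+\delta$ once $\eta$ is small and $\ell$ is large.

Fix such $\eta$ and $\ell$. At most $C\ell(J+1)$ steps of the run lie outside sweeps, and each multiplies the norm by at most $\kappa$. This proves the bound. □

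**Remark 1.** Theorems 3.1 and 5.3, together with (4), determine both minimax values in each of the three forms:

$$\min_{\Phi\text{ continuous, scale invariant}}\rho(\Phi)=\rho_{SD},\qquad \inf_{\Phi\text{ continuous}}\rho(\Phi)=\rho_*.$$

The next consequence uses the finite-horizon comparison of [4].

**Corollary 5.4.** *Let $f$ be $C^2$ near a stationary point $x^*$, with the spectrum of $\nabla^2f(x^*)$ in $[\mu,1]$. Let $\rho_*+2\delta<1$. Use the formula of Theorem 5.3 in form (S), with $m$ equal to the projection of $s^\top y/s^\top s$ onto $[\mu,1]$. For $x_0$ close enough to $x^*$ and $\alpha_0\in[\mu,2]$, we have $\|\nabla f(x_k)\|\le C'(\rho_*+2\delta)^k\|\nabla f(x_0)\|$.*

**Proof.** Choose $N$ with $C(\rho_*+\delta)^N<(\rho_*+2\delta)^N$. We claim that every run starting near $x^*$ has $\|g_j\|\le(\rho_*+2\delta)^j\|g_0\|$ for some $1\le j\le N$.

If not, take counterexamples with $x_0\to x^*$. The formula is unchanged when $s$ and $y$ are multiplied by $e^{\ell/2}$. We can therefore magnify each run about $x^*$, by a power of this number, so that $1\le\|x_0-x^*\|\le e^{\ell/2}$. The magnified gradient maps converge locally uniformly to that of the quadratic model, and the gradients with $j\le N$ stay away from zero. A subsequence thus converges to a quadratic run that contradicts Theorem 5.3.

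Now apply the claim repeatedly, restarting from $(x_j,\alpha_j)$. Near $x^*$, the quantities $\|\nabla f(x)\|$ and $\|x-x^*\|$ are comparable, and one step increases them by a bounded factor. □

### 5.2. The Second Step Size.

Here $c$, $C$ and the constants in $O(\cdot)$ are absolute and independent of $K$. Put $t_j=1/\alpha_j$. In all three forms, for $j\ge2$,

$$e^{-\zeta}\le\frac{t_j}{\max\{1/2,\ h(u_{j-d})/m_{j-d}\}}\le1.\tag{16}$$

Call a step *short* if $t_j\le1/2$.

Since $1/3\le t_j\le\kappa$, some $j$ with $2\le j\le C\log\kappa$ has $t_{j+1}\ge t_j/2$. If $d=1$, then either step $j+1$ is short or $t_j\le2h(u_j)/m_j$. After discarding $O(\log\kappa)$ steps and renumbering, we may therefore assume that (16) holds for all $j\ge0$, and that

$$t_0\le\max\{1/2,\ 2h(u_0)/m_0\}.\tag{17}$$

The discarded steps increase $\log M_k$ by $O(\log^2\kappa)$.

Apply Lemma 5.1 with $\Lambda=\chi=\mu$ and $W_k=M_s\prod_{j=s}^{k-1}(1-\mu t_j)^2$. It shows that $M_k\to0$ and that

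$$M_k\le\Gamma M_s\quad(k\ge s),\qquad \Gamma=\exp(C\log^2\kappa).\tag{18}$$

Put $k_0=0$. Let $k_{i+1}$ be the first index after $k_i$ at which $u_k$ reaches or exceeds the smallest multiple of $\ell$ greater than $u_{k_i}$. We set $u_k=\infty$ if $g_k=0$. *Stage* $i$ consists of the steps $k_i\le j<k_{i+1}$. We also write

$$B_k=\frac{g_k^\top A^2g_k}{g_k^\top Ag_k},\qquad \omega=e^{-D^2}.$$

For any positive step lengths with sum $T$,

$$\prod_j(1-\lambda t_j)^2\ge1-2\lambda T\qquad(\lambda\ge0).\tag{19}$$

Indeed, this follows from $\prod(1-\lambda t_j)\ge1-\lambda T$ when $\lambda T\le1/2$, and it is trivial otherwise.

The next lemma holds in every stage, however irregularly the clock has moved.

**Lemma 5.5.** *Let $s=k_i$, $k=k_{i+1}$, $T=\sum_{j=s}^{k-1}t_j$ and $\Delta=u_k-u_s$. Let $\bar u$ be the multiple of $\ell$ that defines $k$. Then:*

*(a) step $k$ is short, and $u_k-\bar u\le8m_k$;*

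*(b) $m_k\le m_s/(1-\omega)$;*

*(c) $T\le C(1+\ell/m_k)$;*

*(d) $2(1-\omega)TB_k\le e^\Delta m_s/m_k-1+\omega$.*

**Proof.** For $0\le j<k$ we have $u_j<\bar u$. Put $R_j=t_j+\dots+t_{k-1}$. By (19),

$$2m_jR_j\ge1-M_k/M_j\ge\tfrac12\min\{1,\bar u-u_j\}.$$

Since $h(u_j)\le\zeta\min\{1,\bar u-u_j\}$, we get

$$h(u_j)/m_j\le4\zeta R_j.\tag{20}$$

We claim that

$$t_j\le\max\{1/2,\ 16\zeta R_j\},\qquad 0\le j<k.\tag{21}$$

For $j=0$, this follows from (17) and (20). If it holds for $j-1$, then $R_{j-1}\le3R_j$, because $R_j\ge1/3$. Then (16) and (20) give it for $j$.

Since $R_{k-1}=t_{k-1}$, step $k-1$ is short. It multiplies every spectral mass by a number in $[1/4,1]$. Hence $g_k\ne0$, $m_{k-1}\le4m_k$, and

$$u_k-\bar u\le u_k-u_{k-1}\le\min\{\log4,\ 2m_{k-1}\}.$$

Step $k$ is short by (20) if $d=1$, and because $h(u_k)\le8\zeta m_k$ if $d=0$. This proves (a), and also shows that $\Delta\le\min\{2,\ell+8m_k\}$.

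Let $t^*$ be the largest step length of the stage. Define $\phi(\lambda)=\prod_{j=s}^{k-1}(1-\lambda t_j)^2$ for $\lambda\le1/t^*$, and $\phi(\lambda)=0$ otherwise. Then $\phi$ is nonincreasing, $\phi\le e^{-2\lambda T}$, and $\nu_k=\phi\nu_s$ on $[\mu,1/t^*]$.

Next consider a dyadic band $(\Lambda/2,\Lambda]$, with $\Lambda\le1$, that meets $(1/t^*,1]$. Let $j$ be the last step of the stage with $\Lambda t_j>1$. This step is not short, so (21) gives $R_{j+1}\ge t_j/(32\zeta)$. The later steps multiply the mass of the band by at most $e^{-\Lambda R_{j+1}}\le e^{-D^3/32}$. By (18), and for $K$ large,

$$\nu_k((1/t^*,1])\le(1+\log_2\kappa)\,\Gamma e^{-D^3/32}M_s\le\omega\kappa^{-2}M_k.$$

Consequently,

$$(1-\omega)\int\lambda^l\,d\nu_k\le\int\lambda^l\phi\,d\nu_s\le\int\lambda^l\,d\nu_k,\qquad l=0,1,2.\tag{22}$$

Since $\phi$ is nonincreasing, $\int\lambda\phi\,d\nu_s\le m_s\int\phi\,d\nu_s$. With (22), this gives (b).

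Finally, $2\lambda T\phi\le1-\phi$. Integrating against $\nu_s$ and using (22) gives $2(1-\omega)Tm_k\le e^\Delta-1+\omega$. This implies (c), because $\omega\le\ell$. Integrating against $\lambda\nu_s$ gives (d). □

We now quantify the damping provided by the exponent $p>2$. Given an absolute constant $C_1$, put

$$q(z)=\frac{\log|1-z|}{z},\qquad Q(z)=\sup\{r'q(rz):\ |r-1|\le C_1\zeta,\ |r'-1|\le C_1\zeta\}.$$

The function $Q$ is decreasing on $(0,1/2]$, where $-2\le Q\le-1/2$. It is negative for $z<2/(1+C_1\zeta)$ and nonnegative afterwards. Also, $Q(z)\le Cz^{-1/2}$.

**Lemma 5.6.** *If $K$ is large, then $\int_0^YQ(y^p)\,dy\le-1/(4D)$ for all $Y\ge1/2$.*

**Proof.** As a function of $Y$, the integral first decreases and then increases. The bound holds at $Y=1/2$, so it suffices to consider $Y=\infty$.

The Mellin transform $\int_0^\infty\log|1-z|\,z^{-\beta-1}dz=(\pi/\beta)\cot\pi\beta$, valid for $0<\beta<1$, gives with $\beta=1-1/p$

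$$\int_0^\infty q(y^p)\,dy=-\frac{\pi}{p-1}\tan\frac{\pi}{2pD}\le-\frac1{2D}.$$

The difference $Q(z)-q(z)$ is at most $C\zeta$ for $z\le1/2$, and at most $C\zeta(1+\log z)/z$ for $z\ge2$. For $1/2\le z\le2$, the inequality $|1-rz|\le|1-z|+2C_1\zeta$ bounds it by

$$C\log\big(1+C\zeta/|1-z|\big)+C\zeta\big(1+\big|\log|1-z|\big|\big).$$

Hence replacing $q$ by $Q$ adds at most $C\zeta\log(1/\zeta)\le1/(4D)$. □

Call stage $i$ *regular* if $i\ge2$ and

$$m_{k_i}\ge e^{-\zeta}m_{k_{i-1}},\qquad m_{k_{i+1}}\ge e^{-\zeta}m_{k_i}.$$

**Lemma 5.7.** *A regular stage has at most $CD\sqrt P$ steps.*

**Proof.** Put $s=k_i$ and $m=m_s$. If $m\ge\gamma$, then Lemma 5.5(c) bounds the number of steps by

$$C\big(1+\min\{D^5,\ell\kappa\}\big)\le C\big(1+\sqrt{D^5\ell\kappa}\big)\le CD\sqrt P.$$

So assume that $m<\gamma$, and put $\bar t=\gamma/m>1$.

By Lemma 5.5(a), the preceding stage has $\ell/2\le\Delta\le2\ell$. By (19), its total step length is at least $c\ell/m$. Lemma 5.5(d), applied to that stage, gives $B_s\le C\zeta m/\ell$. The total step length $T$ of the present stage is at most $C\ell/m$, by Lemma 5.5(c). Hence

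$$TB_s=O(\zeta),\qquad Tm=O(\zeta).\tag{23}$$

Shift the clock by a multiple of $\ell$, so that $0\le u_s\le8m$ and $u_j<\ell$ for $j<k_{i+1}$. Define

$$\tau(x)=\max\{1/2,\ h(x)/m\},\qquad \Pi_j(\lambda)=\prod_{l=s}^{j-1}(1-\lambda t_l).$$

We prove by induction that $|\Pi_j|\le1$ on $[\mu,1]$ for $s\le j<k_{i+1}$.

*The step lengths follow $\tau$.* Suppose that the bound holds up to index $j$, and let $s\le l\le j$. The moments of $\nu_l$ are at most those of $\nu_s$. By (19) and (23), the moments of order zero and one differ from those of $\nu_s$ by a factor $1+O(\zeta)$. Thus $m_l=m(1+O(\zeta))$ and $t_lB_l=O(\zeta)$, and

$$u_{l+1}-u_l=-\log(1-2t_lm_l+t_l^2m_lB_l)=2mt_l(1+O(\zeta)).\tag{24}$$

We claim that

$$t_l=\tau(x)(1+O(\zeta))\quad\text{for }u_l\le x\le u_{l+1}.\tag{25}$$

The function $\tau$ is $(\zeta/m)$-Lipschitz, so by (24) it varies by $O(\zeta t_l)$ on this interval. It is therefore enough to check (25) at $x=u_l$.

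For $l=s$, the step is short and $\tau(u_s)=1/2$. For $l>s$, (16) gives $t_l=\tau(u_{l-d})(1+O(\zeta))$, which settles the case $d=0$. If $d=1$ and $t_{l-1}\le2\tau(u_{l-1})$, then also $\tau(u_l)=\tau(u_{l-1})(1+O(\zeta))$. This gives (25) with a constant independent of $l$. It also gives $t_l\le2\tau(u_l)$, so the argument continues to the next index.

*The polynomial stays bounded.* Suppose that $j+1<k_{i+1}$, and put $X=u_{j+1}<\ell$. Since $\log|1-\lambda t_l|=\lambda t_l\,q(\lambda t_l)$, formulas (24) and (25) give, for a suitable absolute $C_1$,

$$\log|\Pi_{j+1}(\lambda)|\le\frac{\lambda}{2m}\int_{u_s}^XQ(\lambda\tau(x))\,dx.\tag{26}$$

Put

$$x_\lambda=\ell(\lambda\bar t)^{-1/p}=\frac{D^5m}{\lambda}(\lambda\bar t)^{1-1/p}.$$

If $X\le x_\lambda$, then $\lambda\tau\le1$ on $[0,X]$, and the integrand is negative. Otherwise $\lambda\bar t>1$, and so $x_\lambda\ge D^5m$. Let $x^*\ge\ell/2$ be the point at which $h$ stops rising. We estimate three contributions.

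- On $[0,x^*]$ we have $\lambda h(x)/m=(x/x_\lambda)^p$. Replacing $h/m$ by $\tau$ can only decrease $Q$, because $Q$ decreases on $(0,1/2]$. By Lemma 5.6, the integral over $[0,\min\{X,x^*\}]$ is at most $-x_\lambda/(4D)$.
- On $[x^*,\ell]$, the integrand is positive only where $\tau=\zeta(\ell-x)/m$. Its positive part contributes at most

$$\frac{m}{\lambda\zeta}\int_0^{\lambda\bar t}Cz^{-1/2}\,dz\le\frac{Cx_\lambda}{D^2}.$$

- Removing $[0,u_s]$ from the range of integration adds at most $16m\le16x_\lambda/D^5$.

The sum is negative for large $K$. By (26), this completes the induction.

*Counting.* By (24) and (25), the number of steps is at most

$$1+\frac Cm\int_0^\ell\frac{dx}{\tau(x)}\le C\Big(\frac\ell m\,\bar t^{\,-1/p}+\frac{1+\log\bar t}{\zeta}\Big)\le CD^5\,\bar t^{\,1-1/p}.$$

Since $\bar t\le\gamma\kappa\le\kappa$ and $1-1/p\le1/2+1/D$, this is at most $CD^5\sqrt{\gamma\kappa}=CD\sqrt P$. □

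**Theorem 5.8.** *Let $\kappa\ge2$, $P\in[1,\kappa]$ and $0<\varepsilon<1$. Run Algorithm 1 with $\Phi_2$ in form (C) or (R), or with its rounded version in form (S). For every $\theta>0$, every problem (1) and all starting data, the iterates (2) satisfy $\|g_k\|\le\varepsilon\|g_0\|$ whenever*

$$k\ge C\Big(P\log\kappa+\frac{\kappa}{\sqrt P}\,\log^4\kappa\,\Big(\log^2\kappa+\log\frac1\varepsilon\Big)\Big),$$

*where $C$ is an absolute constant.*

**Proof.** Consider the first $N$ stages. Let $n_0$ be the number of indices $1\le i\le N$ with $m_{k_i}<e^{-\zeta}m_{k_{i-1}}$. All the $m_k$ lie in $[\mu,1]$, so Lemma 5.5(b) gives

$$\zeta n_0\le\log\kappa+2\omega N.$$

At most $2n_0+2$ of these stages are not regular. By Lemma 5.5(c), each has at most $C(1+\zeta P)$ steps. Since $(D^3+P)\,\omega\le1$, Lemma 5.7 yields

$$k_N\le C(D^3+P)\log\kappa+CND\sqrt P.$$

On the other hand, $u_{k_N}\ge u_0+(N-1)\ell$. In view of (18) and the discarded initial steps, the required accuracy holds at all indices $k\ge k_N$ as soon as

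$$(N-1)\ell\ge2\log(1/\varepsilon)+C\log^2\kappa.$$

Substituting $1/\ell=D^3\kappa/P$ and $D=K\log\kappa$ gives the result. □

**Remark 2.** The choice $P=\kappa^{2/3}$ gives

$$O\big(\kappa^{2/3}\log^4\kappa\,(\log^2\kappa+\log(1/\varepsilon))\big)$$

iterations. The choice $P=\kappa$ gives

$$O\big(\kappa\log\kappa+\sqrt\kappa\,\log^4\kappa\,\log(1/\varepsilon)\big).$$

In form (C), the method iterates one continuous map $x_k\mapsto x_{k+1}$ and carries nothing else from one iteration to the next.

## 6. Conclusions.

For continuous memoryless step sizes on convex quadratics, the steepest descent worst case is a consequence of scale invariance. The model of Oviedo, Dalmau and Herrera breaks this invariance, although its original step sizes recover it near the solution. When the rank-one term is rescaled by a factor that keeps the step size log-periodic, the same model comes arbitrarily close to the conjugate gradient factor, from every starting point.

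These are worst-case results, and we report no numerical experiments. The formulas need spectral bounds, and the constant in Theorem 5.3 is very large. The step lengths are taken in increasing order, which can amplify rounding errors. We have not determined whether a continuous formula can attain $O(\sqrt\kappa\log(1/\varepsilon))$, up to powers of $\log\kappa$, without the initial cost in Theorem 5.8. We also do not know whether the rounding in form (S) can be removed from that theorem.
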